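\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}

\title{Bounding the variance of unbiased gradient estimators for conditional stochastic optimization by swapping inner samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short and elementary proof of the main theorem of Goda and Kitade on multilevel Monte Carlo gradient estimation for conditional stochastic optimization. The theorem bounds the second moment of the antithetic correction on level $\ell$ by $O(2^{-(1+\rho)\ell})$ when the outer function has a Lipschitz gradient and a $\rho$-H\"older Hessian. Our proof consists of a two-term identity and a random swap of the inner samples. It needs no conditional means and no Marcinkiewicz--Zygmund inequality, and its constant is explicit and dimension-free. The two moment exponents in the original statement are interchanged relative to its proof, and we show that the statement is false in that order. We prove it in the correct order, and indeed for every pair of finite exponents $p,q\geq 2$ for which it is true. Permuting the samples also gives a brief proof of the variance comparison for the squared loss.
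\end{abstract}

\noindent{\small\textbf{AMS subject classifications:} 65C05, 60E15, 90C15}

\section{Introduction}\label{sec:intro}

A \emph{conditional stochastic optimization (CSO)} problem \cite{HCH20,HZCH20} asks for a minimizer over $\Xcal\subseteq\RR^d$ of
\[
F(x)=\EE_{\xi}\left[f_{\xi}\left(\EE_{\eta\mid\xi}\left[g_{\eta}(x,\xi)\right]\right)\right].
\]
Here the random variables $\xi$ and $\eta$ may be dependent, and the maps $g_\eta(\cdot,\xi):\RR^d\to\RR^k$ and $f_\xi:\RR^k\to\RR$ are differentiable. We make the usual standing assumption that derivatives may be taken under the expectations, so that
\begin{align}\label{eq:gradient}
\nabla F(x)=\EE_{\xi}\left[\left(\EE_{\eta\mid\xi}\left[\nabla g_{\eta}(x,\xi)\right]\right)^{\top}\nabla f_{\xi}\left(\EE_{\eta\mid\xi}\left[g_{\eta}(x,\xi)\right]\right)\right].
\end{align}
Substituting sample averages for the inner expectations in \eqref{eq:gradient} generally creates a bias.

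Multilevel Monte Carlo (MLMC) methods \cite{G08} reduce this bias by adding corrections computed from more and more inner samples, and a random choice of the level removes it \cite{M11,RG15}. Applications to nested optimization problems include \cite{BGILZ17,HCH21}. The variance and the expected cost are both finite if the second moments of the corrections decay geometrically faster than their costs grow. Goda and Kitade \cite[Theorem~2]{GK22} obtained such a decay for CSO, using the antithetic coupling of \cite{GS14,BHR15}. Their proof centers six inner averages at their conditional means and splits the correction into four terms. It then uses a coordinatewise mean value theorem, comparisons between several entrywise norms, and the Marcinkiewicz--Zygmund (MZ) moment inequality of orders $4$ and $4(1+\rho)$.

Several related bounds are known. Blanchet et al.\ \cite{BGILZ17} also expand around the exact means, under boundedness assumptions. Giorgi, Lemaire and Pag\`es \cite[Proposition~4.2]{GLP20} obtain the rate $1+\rho$ for the value of a scalar nested expectation. They expand around the fine-level sample average and apply the MZ inequality to differences of samples, and they treat locally H\"older derivatives in the same way. A multivariate argument of this kind is in \cite{WW22}. Recently \c{S}en, Hu and Kuhn \cite[Theorem~4.9]{SHK26} have extended the complexity bound that follows from \cite{GK22} to any number of nested expectations, by means of a recursive estimator.

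The purpose of this paper is to prove the theorem of Goda and Kitade with less work and fewer tools. We borrow from \cite{GLP20} the choice of the fine-level average as the center. For the gradient this leaves two terms, one of which is weighted by the averaged Jacobian. Our main observation is that this weight does not change when samples are swapped between the two coarse averages. We can therefore average over random swaps with the weight held fixed, and all that is needed is the fourth moment of a sum with random signs, which takes one line to compute. Symmetrization by random signs is itself classical and underlies the usual proof of the MZ inequality; see \cite{LT91}. Apart from this computation, we use only the inequalities of H\"older, Jensen and Minkowski. The whole proof is \ref{app:main}, and it does not depend on the other appendices.

\section{MLMC gradient estimation}\label{sec:mlmc}

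\subsection{Antithetic corrections}

We recall the construction in \cite{GK22}. Fix $x\in\Xcal$. Given $\xi$, draw $\eta^{(1)},\eta^{(2)},\ldots$ independently from the conditional law of $\eta$, and abbreviate
\[
g_m=g_{\eta^{(m)}}(x,\xi)\in\RR^k,\qquad \nabla g_m=\nabla g_{\eta^{(m)}}(x,\xi)\in\RR^{k\times d}.
\]
The approximation on level $\ell\geq0$ is
\[
\psi_\ell=\Bigg(\frac{1}{2^\ell}\sum_{m=1}^{2^\ell}\nabla g_m\Bigg)^{\top}\nabla f_\xi\Bigg(\frac{1}{2^\ell}\sum_{m=1}^{2^\ell}g_m\Bigg).
\]
For $\ell\geq1$, let $\psi_{\ell-1}^{(a)}$ and $\psi_{\ell-1}^{(b)}$ be the same expression with the averages taken over the first and the second half of the $2^\ell$ samples, respectively. Each has the law of $\psi_{\ell-1}$. The antithetic corrections are
\[
\Delta\psi_0=\psi_0,\qquad \Delta\psi_\ell=\psi_\ell-\frac12\left(\psi_{\ell-1}^{(a)}+\psi_{\ell-1}^{(b)}\right)\quad(\ell\geq1).
\]

\subsection{The single term estimator}

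Let $L$ be a random level, independent of the samples, which equals $\ell\geq 0$ with probability $\omega_\ell>0$. The single term estimator \cite{RG15} is $\Delta\psi_L/\omega_L$, or an average of independent copies of it. The second moment and the expected number of inner samples of one copy are
\begin{align}\label{eq:series}
\sum_{\ell=0}^{\infty}\frac{\EE\left[\|\Delta\psi_\ell\|^2\right]}{\omega_\ell}\qquad\text{and}\qquad\sum_{\ell=0}^{\infty}\omega_\ell2^\ell.
\end{align}
Here and below $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. We write $\|\cdot\|_{\op}$ for the operator norm and $\|X\|_{L^s}=(\EE[\|X\|^s])^{1/s}$, where $\EE$ averages over all random variables.

\subsection{Theoretical analysis}

We use two assumptions. The first is that every $f_\xi$ is twice differentiable and that, for constants $\lambda_1,\lambda_2>0$ and $0<\rho\leq1$ and all $y,z\in\RR^k$,
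\begin{align}\label{eq:smooth}
\|\nabla f_\xi(y)-\nabla f_\xi(z)\|\leq\lambda_1\|y-z\|,\qquad
\|\nabla^2f_\xi(y)-\nabla^2f_\xi(z)\|_{\op}\leq\lambda_2\|y-z\|^\rho.
\end{align}
The second is that, for exponents $p,q\in[2,\infty)$,
\begin{align}\label{eq:moments}
A:=\|g_1\|_{L^p}<\infty,\qquad B:=\|\nabla g_1\|_{L^q}<\infty.
\end{align}
In \cite{GK22} the Hessian condition is imposed in the Frobenius norm, which implies ours. The moment conditions there use entrywise norms, which is equivalent to \eqref{eq:moments}.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:smooth} and \eqref{eq:moments} hold with
\begin{align}\label{eq:range}
\frac{1+\rho}{p}+\frac1q\leq\frac12,
\end{align}
as is the case when $p\geq4(1+\rho)$ and $q\geq4$. Then, for every $\ell\geq1$,
\[
\EE\left[\|\Delta\psi_\ell\|^2\right]\leq\left(4\lambda_1A+2\lambda_2A^{1+\rho}\right)^2B^2\,2^{-(1+\rho)\ell}.
\]
\end{theorem}

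The proof is in \ref{app:main}.

\begin{remark}\label{rem:order}
The statement of \cite[Theorem~2]{GK22} reads $p\geq4$ and $q\geq4(1+\rho)$. The final bound in its proof, however, contains the moment of order $4(1+\rho)$ of $g_\eta$ and the moment of order $4$ of $\nabla g_\eta$. What is proved there is thus the case $p\geq4(1+\rho)$, $q\geq4$, which Theorem~\ref{thm:main} contains. It is also remarked there that H\"older's inequality allows one exponent to be traded against the other. Condition \eqref{eq:range} is the exact extent of this trade.
\end{remark}

The order of the exponents matters. The next result, proved in \ref{app:lower}, shows that the rate $1+\rho$ can fail whenever \eqref{eq:range} does.

\begin{theorem}\label{thm:lower}
Let $0<\rho\leq1$, $p,q\in[2,\infty)$ and $\beta>p(1/2-1/q)$. There is a CSO problem with $d=k=1$ that satisfies \eqref{eq:smooth} and for which, at $x=0$, assumption \eqref{eq:moments} holds and
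\[
\lim_{\ell\to\infty}2^{\beta\ell}\,\EE\left[|\Delta\psi_\ell|^2\right]=\infty.
\]
If $p\leq q$, the same is true at every $x\in\RR$.
\end{theorem}

Outside the range \eqref{eq:range}, Theorem~\ref{thm:main} still gives the best exponent whenever that exponent exceeds $1$. We record this together with the consequence for the estimator; see \ref{app:cor} for the proof.

\begin{corollary}\label{cor:main}
Suppose that \eqref{eq:smooth} and \eqref{eq:moments} hold and that
\[
\beta:=\min\left\{1+\rho,\ p\left(\frac12-\frac1q\right)\right\}>1.
\]
Then $\EE[\|\Delta\psi_\ell\|^2]\leq C2^{-\beta\ell}$ for all $\ell\geq1$, with $C$ independent of $\ell$. If moreover $\EE[\|\psi_0\|^2]<\infty$ and $\omega_\ell\propto2^{-\tau\ell}$ with $1<\tau<\beta$, then the single term estimator has mean $\nabla F(x)$, finite variance and finite expected cost.
\end{corollary}

Level $0$ needs its own hypothesis because \eqref{eq:smooth} does not restrict the size of $\nabla f_\xi(0)$.

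\begin{example}
Take $p=4$ and $q=4(1+\rho)$, as printed in \cite{GK22}. Then
\[
p\left(\frac12-\frac1q\right)=1+\frac{\rho}{1+\rho}\in(1,1+\rho).
\]
By Theorem~\ref{thm:lower}, the printed statement is false for every $\rho\in(0,1]$. By Corollary~\ref{cor:main}, it becomes true with the rate $1+\rho/(1+\rho)$. This rate is optimal, and it is still enough for an unbiased estimator with finite variance and finite expected cost.
\end{example}

\section{Gradient estimation for the squared loss}\label{sec:special}

Rearranging the inner samples also simplifies the second result of \cite{GK22}, which concerns $k=1$ and $f_\xi(y)=(u(\xi)-y)^2$ for a real-valued function $u$.

\subsection{Three estimators}

Draw $K=2M$ inner samples for one outer sample. Let $\overline{g}$ and $\overline{\nabla g}$ be the averages of $g_m$ and $\nabla g_m$ over all of them, and put $h_{ij}=-2(u(\xi)-g_i)\nabla g_j$. The three estimators of equal cost compared in \cite{GK22} are
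\begin{gather*}
G^{(1)}=\frac{1}{M^2}\sum_{i=1}^{M}\sum_{j=M+1}^{K}h_{ij},\qquad
G^{(2)}=\frac{1}{2M^2}\sum_{i=1}^{M}\sum_{j=M+1}^{K}(h_{ij}+h_{ji}),\\
G^{(3)}=-2\left(u(\xi)-\overline{g}\right)\overline{\nabla g}-\frac{2}{K(K-1)}\sum_{m=1}^{K}\left(g_m-\overline{g}\right)\left(\nabla g_m-\overline{\nabla g}\right).
\end{gather*}
Let $G_N^{(i)}$ be the average of $N$ independent copies of $G^{(i)}$.

\subsection{Theoretical analysis}

\begin{theorem}[{\cite[Theorem~3]{GK22}}]\label{thm:special}
For all $M,N\geq1$, the following inequalities hold in $[0,\infty]$:
\[
\|G_N^{(3)}-\nabla F(x)\|_{L^2}\leq\|G_N^{(2)}-\nabla F(x)\|_{L^2}\leq\|G_N^{(1)}-\nabla F(x)\|_{L^2}.
\]
\end{theorem}

The proof in \cite{GK22} evaluates all three second moments, although it is noted there that the comparison of $G^{(1)}$ with $G^{(2)}$ also follows from symmetry. In \ref{app:special} we identify $G^{(3)}$ as a U-statistic, after which the classical averaging argument of Halmos \cite{H46} and Hoeffding \cite{H48} applies. The same principle is used for gradient estimators in variational inference in \cite{BTDS23}.

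\section{Concluding remarks}

Both variance results of \cite{GK22} follow from the invariance of the law of the inner samples under permutations. For the MLMC correction, swaps within fixed pairs are enough, and they lead to the exact range \eqref{eq:range} of moment exponents with a constant that involves neither $d$ nor $k$.

We have not addressed the following questions:
\begin{itemize}
\item Can the swap be applied stage by stage to the recursive estimator of \cite{SHK26}?
\item Is there a substitute for the swap when the inner samples form a Markov chain, and so need not be exchangeable?
\end{itemize}

\appendix
\def\thesection{Appendix~\Alph{section}}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $M=2^\ell$ and $f=f_\xi$, and define
\begin{align*}
y&=\frac1M\sum_{m=1}^{M}g_m, & v&=\frac1M\sum_{m=1}^{M/2}\left(g_m-g_{m+M/2}\right), & S&=\Bigg(\frac1M\sum_{m=1}^{M}\|g_m\|^2\Bigg)^{1/2}.
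\end{align*}
Let $J$, $V$ and $T$ be the same three quantities with $\nabla g$ in place of $g$. The averages over the two halves of the samples are then $y\pm v$ and $J\pm V$, and $\|J\|\leq T$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the definition of $\Delta\psi_\ell$,
\begin{align}\label{eq:identity}
-2\Delta\psi_\ell=V^\top\big[\nabla f(y+v)-\nabla f(y-v)\big]+J^\top\big[\nabla f(y+v)-2\nabla f(y)+\nabla f(y-v)\big].
\end{align}
The second bracket equals $\int_0^1\left(\nabla^2f(y+tv)-\nabla^2f(y+tv-v)\right)v\,\mathrm{d}t$. Hence \eqref{eq:smooth} gives
\begin{align}\label{eq:pointwise}
\|\Delta\psi_\ell\|\leq\lambda_1\|V\|\,\|v\|+\frac{\lambda_2}{2}\,T\,\|v\|^{1+\rho}.
\end{align}

Now take independent fair signs $\eps_1,\ldots,\eps_{M/2}$, independent of $\xi$ and the samples, and swap $\eta^{(m)}$ with $\eta^{(m+M/2)}$ whenever $\eps_m=-1$. This preserves the joint law of $\xi$ and the samples, so we may compute everything from the swapped samples. The swaps leave $S$ and $T$ unchanged and multiply the $m$-th summands of $v$ and $V$ by $\eps_m$. Let $\EE_\eps$ denote the average over the signs alone. For fixed elements $a_m$ of a Euclidean space, expanding the square of $\|\sum_m\eps_ma_m\|^2$ gives
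\[
\EE_\eps\Big\|\sum_m\eps_ma_m\Big\|^4=\Big(\sum_m\|a_m\|^2\Big)^2+4\sum_{m<n}\langle a_m,a_n\rangle^2\leq3\Big(\sum_m\|a_m\|^2\Big)^2.
\]
For $a_m=(g_m-g_{m+M/2})/M$ we have $\sum_m\|a_m\|^2\leq2S^2/M$, and likewise for the Jacobians. Therefore
\[
\left(\EE_\eps\|v\|^4\right)^{1/4}\leq\frac{2S}{\sqrt M},\qquad\left(\EE_\eps\|V\|^4\right)^{1/4}\leq\frac{2T}{\sqrt M}.
\]
Take the root mean square of \eqref{eq:pointwise} over the signs. Using the Cauchy--Schwarz inequality for the first term and Jensen's inequality with $2(1+\rho)\leq4$ for the second, we get
\[
\left(\EE_\eps\|\Delta\psi_\ell\|^2\right)^{1/2}\leq\frac{4\lambda_1ST}{M}+\frac{\lambda_2}{2}\,T\left(\frac{2S}{\sqrt M}\right)^{1+\rho}\leq\frac{4\lambda_1ST+2\lambda_2S^{1+\rho}T}{M^{(1+\rho)/2}}.
\]

Finally, $\|S\|_{L^p}\leq A$ and $\|T\|_{L^q}\leq B$ by Jensen's inequality, as $p,q\geq2$. H\"older's inequality and \eqref{eq:range} then give $\|ST\|_{L^2}\leq AB$ and $\|S^{1+\rho}T\|_{L^2}\leq A^{1+\rho}B$. Taking $L^2$ norms in the last display proves the theorem.
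\end{proof}

\begin{remark}
Subtracting a function of $\xi$ from every $g_m$ does not affect $v$, so we may do this in the definition of $S$. Thus $A$ can be replaced by the centered moment $\|g_1-\EE[g_1\mid\xi]\|_{L^p}$, as in the final bound of \cite{GK22}.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $a\in(0,1/p)$ and $b\in(0,1/q)$ so close to the right endpoints that $\theta:=(1-2b)/(2a)<\beta$. Let $\xi$ be uniform on $(0,1)$, let $\eta$ be an independent standard normal variable, and set
\[
f_\xi(y)=\sin y,\qquad g_\eta(x,\xi)=\xi^{-b}x+\xi^{-a}\eta.
\]
Since $\min\{2,t\}\leq2t^\rho$ for $t\geq0$, condition \eqref{eq:smooth} holds with $\lambda_1=1$ and $\lambda_2=2$. Condition \eqref{eq:moments} holds at $x=0$ because $ap<1$ and $bq<1$. If $p\leq q$, then also $bp<1$, and it holds at every $x$.

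In the notation of \ref{app:main} we have $J=\xi^{-b}$ and $V=0$, so \eqref{eq:identity} becomes
\[
\Delta\psi_\ell=\xi^{-b}(1-\cos v)\cos y.
\]
Given $\xi$, the variables $y$ and $v$ are jointly normal and uncorrelated, hence independent. Both have variance $s^2=\xi^{-2a}/M$, and $v$ has mean zero. If $\xi\leq M^{-1/(2a)}$, then $s\geq1$, and so
\begin{align*}
\EE\left[\cos^2y\mid\xi\right]&=\frac{1+e^{-2s^2}\cos(2\xi^{-b}x)}{2}\geq\frac{1-e^{-2}}{2},\\
\EE\left[(1-\cos v)^2\mid\xi\right]&\geq\left(1-\EE[\cos v\mid\xi]\right)^2=\big(1-e^{-s^2/2}\big)^2\geq\big(1-e^{-1/2}\big)^2.
\end{align*}
With $c>0$ the product of these two constants,
\[
\EE\left[|\Delta\psi_\ell|^2\right]\geq c\int_0^{M^{-1/(2a)}}t^{-2b}\,\mathrm{d}t=\frac{c}{1-2b}\,2^{-\theta\ell}.
\]
The claim follows from $\theta<\beta$.
\end{proof}

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
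Put $r=\beta-1\in(0,\rho]$. The Lipschitz condition gives $\|\nabla^2f_\xi\|_{\op}\leq\lambda_1$. Treating $\|y-z\|\leq1$ and $\|y-z\|>1$ separately, we see that \eqref{eq:smooth} holds with $r$ and $\max\{2\lambda_1,\lambda_2\}$ in place of $\rho$ and $\lambda_2$. Since $(1+r)/p+1/q\leq1/2$, Theorem~\ref{thm:main} gives the first claim. Under the additional hypotheses, both series in \eqref{eq:series} therefore converge.

In particular the estimator is integrable, and its mean is $\sum_{\ell\geq0}\EE[\Delta\psi_\ell]=\lim_{\ell\to\infty}\EE[\psi_\ell]$. By the strong law of large numbers, applied conditionally on $\xi$, the sequence $\psi_\ell$ converges almost surely to the integrand in \eqref{eq:gradient}. It is bounded in $L^2$, because
\[
\|\psi_\ell\|_{L^2}\leq\|\psi_{\ell-1}\|_{L^2}+\|\Delta\psi_\ell\|_{L^2}
\]
and the last terms are summable. Hence it is uniformly integrable, and $\EE[\psi_\ell]\to\nabla F(x)$.
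\end{proof}

\section{Proof of Theorem~\ref{thm:special}}\label{app:special}

\begin{proof}[Proof of Theorem~\ref{thm:special}]
Put $r_m=u(\xi)-g_m$ and $\overline{r}=u(\xi)-\overline{g}$. The sum in the definition of $G^{(3)}$ equals $K\overline{r}\,\overline{\nabla g}-\sum_mr_m\nabla g_m$, so
\[
G^{(3)}=-\frac{2}{K(K-1)}\Bigg(K^2\,\overline{r}\,\overline{\nabla g}-\sum_{m=1}^{K}r_m\nabla g_m\Bigg)=\frac{1}{K(K-1)}\sum_{i\neq j}h_{ij}.
\]
Let a permutation of $\{1,\ldots,K\}$ act on the inner samples of all $N$ copies at once. This preserves the joint law of all the samples. The estimator $G_N^{(2)}$ is the average of $G_N^{(1)}$ and its image under the exchange of the two halves. A uniformly random permutation maps any ordered pair of distinct indices to a uniformly random such pair, so $G_N^{(3)}$ is the average of the images of $G_N^{(2)}$ under all permutations. Thus, for $i=1,2$, the error $G_N^{(i+1)}-\nabla F(x)$ is an average of random vectors having the law of $G_N^{(i)}-\nabla F(x)$. Minkowski's inequality gives both assertions.
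\end{proof}

\end{document}
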